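# An Impossibility Theorem for Surprise in Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Voters who forecast an election from their social neighborhoods overcount people like themselves. Dey, Kothari and Nath (2018) modeled this effect, compared three voting rules, and suggested that no rule keeps surprise low for all sections of the population. We prove a worst-case form of this impossibility, with nearly tight bounds.

We consider deterministic rules on $m$ candidates that depend only on the shares of the rankings, tie only exceptionally, and elect a candidate whom nearly everybody ranks first. If such a rule is also monotone in contests between two blocs, it cannot guarantee that more than a $1/(m-2)!$ fraction of a large electorate foresees the winner. This holds under arbitrarily small estimation errors of the kind assumed by Dey et al. The *modal ranking rule*, which elects the top of the most common ranking, guarantees $1/m!$.

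For large $m$, an upper bound of $(m!)^{-\kappa}$, with an absolute $\kappa>0$, holds without monotonicity, even when the bias is one function of Kendall-Tau distance shared by all voters. Against arbitrary biases in favor of one's own class, $1/m!$ is exactly optimal. In that setting the modal ranking rule is, up to ties, the only one of our rules that follows the majority between two blocs and never surprises everybody.

## 1 Introduction

People prepare for the result of an election long before it is announced, and much of what they know about the electorate comes from their acquaintances. Acquaintances tend to think alike, so this information is biased. With two candidates and majority rule, the damage is limited. Each side overestimates itself, the supporters of the winner are right, and at least half of the population is prepared.

With more candidates there are many voting rules to choose from. Dey, Kothari and Nath (2018) proposed to compare them by how often they surprise the voters. Their study of plurality, Borda and veto on three candidates led them to suspect that no single rule serves every section of the population. This leaves a basic design question open:

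> *"How large a part of the electorate can any voting rule protect from surprise?"*

One might expect that the supporters of the winner are always safe, so that plurality protects a $1/m$ fraction. The following example shows otherwise.

**Example 1 (Everybody is surprised).** There are two major candidates $a,b$ and four minor ones $1,2,3,4$. The population consists of

- 26% with ranking $\sigma_1=ab2314$,
- 26% with ranking $\sigma_2=ab1423$,
- 48% with ranking $\tau=ba1234$.

The Kendall-Tau distance is $3$ between $\sigma_i$ and $\tau$, and $4$ between $\sigma_1$ and $\sigma_2$. Let voters at distance $0$, $3$ and $4$ be connected with probability $0.5$, $0.4$ and $0.1$.

Per hundred voters, a voter of class $\sigma_i$ knows $15.6$ supporters of $a$ and $19.2$ of $b$. A voter of class $\tau$ knows $20.8$ supporters of $a$ and $24$ of $b$. So every voter who counts her neighbors expects $b$ to win, under plurality, Borda, instant runoff and every Condorcet rule. Under all of them $a$ wins.

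The same happens with probabilities proportional to $1+3\delta$, $1+2\delta$, $1$, for any $\delta>0$, if the lead of $a$ is small enough.

An example defeats only the rules it was built for. A designer could use supermajorities, favor a status quo, or draw the boundaries between winners so as to compensate for homophily. We show that, within a wide class of rules, none of this achieves much.

### 1.1 Our Approach and Results

We use the model of Dey et al. A voter's class is her ranking, the network is a stochastic block model, and each voter corrects her neighbor counts by her estimates of the connection probabilities. The ratio of a true probability to its estimate is the *bias*. The *guarantee* of a rule is the infimum of the fraction of unsurprised voters over all large, tie-free elections.

We study deterministic rules that depend only on the shares of the classes. We assume that ties are exceptional and that a nearly unanimous first choice wins (Assumptions 1 and 2). The required degree of unanimity may depend on the rule and on $m$ in any way. We do not assume neutrality.

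The modal ranking rule guarantees $1/m!$ against all the biases in the following table, whatever their strength. Each upper bound holds **even if all relative estimation errors are at most $\delta$, for any $\delta>0$**.

| Allowed biases | Further conditions | No rule guarantees more than |
|---|---|---|
| A voter overcounts her own class the most | none | $1/m!$ (Theorem 1) |
| A voter overcounts closer rankings at least as much as farther ones, as in Dey et al. | $m\ge4$; two-bloc monotonicity (Assumption 3) | $1/(m-2)!$ (Theorem 2) |
| One nonincreasing function of distance, shared by all voters | $m$ large | $(m!)^{-\kappa}$ (Theorem 3) |

Theorem 2 is our main result. It determines the best guarantee in the original model up to a factor $m(m-1)$, and up to a factor $2$ if the errors may be large. Theorem 3 shows that factorial decay persists in the most restricted setting. There, voters simply count their neighbors in a network whose connection probabilities are almost equal. Theorem 1 also characterizes the modal ranking rule.

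The proofs rest on one observation. The profile perceived by an unsurprised voter is itself a profile with the same winner, so we can hold a new election there and repeat. If a rule protects a large fraction of the voters, we have many choices at every step. We use this freedom to steer toward a profile at which the original winner cannot win. The work lies in finding electorates from which we can do so whichever voters the rule protects.

Dey et al. made their suggestion for a uniformly distributed population. Our theorems take the worst case over populations, and the elections they produce under small errors are necessarily close.

## 2 Related Work

The model, the notion of surprise and the monotone estimation error assumption are due to Dey et al. (2018). We do not use their theorems.

A closely related phenomenon is the *majority illusion* of Lerman, Yan and Wu (2016). Grandi et al. (2022) study its complexity and exhibit a network in which every agent misperceives the plurality winner. Venema-Los et al. (2026) prove zero–one laws for majority illusions in random networks. Lee et al. (2019) and Palermo, Loreto and Cimini (2026) explain misperceived group sizes by homophily and community structure. These works fix the way opinions are aggregated and vary the network. We know of no earlier bound of our kind that ranges over a general class of voting rules.

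Noise stability also compares all rules, but it concerns independent corruption of random votes (see Heilman, 2020). Here the distortion is systematic and differs between observers.

The modal ranking rule was introduced by Caragiannis, Procaccia and Shah (2014). They showed that, within a large family of rules, it alone recovers a ground truth under all reasonable noise models. Our characterization involves no ground truth. Its short proof is in the spirit of the monotonicity arguments of Roberts (1979).

Chaining local constraints between profiles is a classical method for impossibility theorems, as in the no-show paradox (Moulin, 1988). Our chains are built adaptively, as in a balancing game (Spencer, 1977).

## 3 Model

Let $M$ be a set of $m\ge2$ candidates and $\mathcal L$ the set of its $m!$ rankings, also called *classes*. We write $\operatorname{top}(\sigma)$ for the first candidate of $\sigma$. The Kendall-Tau distance $d(\sigma,\tau)$ is the number of pairs that $\sigma$ and $\tau$ order differently. It equals the least number of adjacent swaps that turn one into the other.

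A *profile* is a nonzero vector $\mu\in\mathbb R_{\ge0}^{\mathcal L}$. The *share* of a set of classes is its fraction of the total mass. The profile consisting of class $\sigma$ alone is $\mathbf 1_\sigma$. A *voting rule* is a map $r$ from profiles to $M$ that is invariant under scaling. A profile is *decisive* if $r$ is constant on all sufficiently close profiles with the same support.

**Assumption 1 (Ties are exceptional).** For every nonempty $S\subseteq\mathcal L$, the decisive profiles are dense among the profiles with support $S$.

**Assumption 2 (Near-unanimity).** There is an $\varepsilon>0$ such that a candidate ranked first by a share of at least $1-\varepsilon$ wins.

Assumption 1 holds for every rule that is determined by the signs of finitely many polynomials in the profile. Assumption 2 holds for every scoring rule whose first score exceeds its second. It also holds for every *majority-consistent* rule, meaning one that elects a candidate ranked first by a strict majority. It excludes constant rules, and veto for $m\ge3$.

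**Voters' perception.** Each of $n$ voters draws her class independently according to $\mu$. Voters of classes $\sigma$ and $\tau$ are connected independently with probability $p_{\sigma\tau}=p_{\tau\sigma}>0$. A voter of class $\sigma$ divides her number of neighbors in class $\tau$ by her estimate $\hat p_{\sigma\tau}>0$, adds her own vote, and applies $r$. She is *surprised* if the result is not the true winner.

The *bias* is $w(\sigma,\tau)=p_{\sigma\tau}/\hat p_{\sigma\tau}$, and the *view* of class $\sigma$ is the profile
$$\mu^\sigma(\tau)=w(\sigma,\tau)\,\mu(\tau).$$
The election $(\mu,w)$ is *tie-free* if $\mu$ and the views of all classes in its support are decisive.

By the law of large numbers, as $n\to\infty$ the true shares converge to those of $\mu$. The shares estimated by a voter of class $\sigma$ converge to those of $\mu^\sigma$. In a tie-free election her probability of surprise therefore tends to $0$ if $r(\mu^\sigma)=r(\mu)$, and to $1$ otherwise. In the first case we call the class *unsurprised*.

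**Definition 1 (Guarantee).** For a set $W$ of biases, $\Gamma(r,W)$ is the infimum of the share of the unsurprised classes over all tie-free elections $(\mu,w)$ with $w\in W$.

**Families of biases.** A bias is *$\delta$-bounded* if $w(\sigma,\tau)\le(1+\delta)\,w(\sigma,\tau')$ for all $\sigma,\tau,\tau'$. We consider three families of $\delta$-bounded biases.

- $\mathsf{Hom}_\delta$ (homophily): $w(\sigma,\sigma)\ge w(\sigma,\tau)$ for all $\sigma,\tau$.
- $\mathsf{MEE}_\delta$ (monotone estimation error): $w(\sigma,\tau)\ge w(\sigma,\tau')$ whenever $d(\sigma,\tau)<d(\sigma,\tau')$. This is Assumption 2 of Dey et al.
- $\mathsf{Dist}_\delta$ (distance only): $w(\sigma,\tau)=g(d(\sigma,\tau))$ for one nonincreasing function $g$.

We have $\mathsf{Dist}_\delta\subseteq\mathsf{MEE}_\delta\subseteq\mathsf{Hom}_\delta$, so upper bounds are hardest to prove for $\mathsf{Dist}_\delta$. The subscript $\infty$ denotes the union over all $\delta$.

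Dey et al. also require $p$ and $\hat p$ to be monotone in the distance. Every bias in $\mathsf{MEE}_\delta$ can be realized in this way. Rescale each row $w(\sigma,\cdot)$ into $[1,1+\delta]$, which changes no perceived winner, and put $p_{\sigma\tau}=(2+\delta)^{-d(\sigma,\tau)}$ and $\hat p=p/w$. A bias in $\mathsf{Dist}_\delta$ can also be realized with $p$ proportional to $w$ and $\hat p$ constant.

## 4 Theoretical Results

We first make the steering argument precise.

**Lemma 1 (Generic profiles).** *Let $r$ satisfy Assumption 1, let $S\subseteq\mathcal L$ be nonempty, and let $W$ be a countable set of biases. Among the profiles with support $S$ there is a dense set, whose members we call generic, with the following property. If $\nu$ is generic and $w\in W$, then $(\nu,w)$ is tie-free and every view $\nu^\sigma$, $\sigma\in S$, is generic.*

*Proof.* For $w\in W$ and $\sigma\in S$, the map $\nu\mapsto\nu^\sigma$ is a homeomorphism of $(0,\infty)^S$. There are countably many finite compositions of these maps, including the identity. Call $\nu$ generic if every composition sends it to a decisive profile. The decisive profiles form an open dense set, so the generic ones are dense by Baire's theorem. The stated property follows from the definition. ∎

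A *step* from a generic profile $\nu$ consists of choosing $w\in W$, *picking* an unsurprised class $\sigma\in S$, and replacing $\nu$ by $\nu^\sigma$. We will use two facts throughout.

- The winner is the same after any number of steps.
- If $\Gamma(r,W)\ge\eta$, then in each step we can *avoid* any set of classes whose current share is less than $\eta$.

Let $\mathtt{Mod}$ be the modal ranking rule. It elects the top of the largest class, with ties between classes broken by a fixed order. It satisfies Assumption 1, and Assumption 2 with any $\varepsilon<1/m!$.

Say that a rule *follows the majority between two blocs* if, for all $\sigma,\tau$ with different tops and all $s>1$, it elects $\operatorname{top}(\tau)$ in a neighborhood of $\mathbf 1_\sigma+s\mathbf 1_\tau$. This holds for $\mathtt{Mod}$ and for all majority-consistent rules.

**Theorem 1 (General homophily).** *Let $\delta>0$ and let $r$ satisfy Assumptions 1 and 2.*

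1. *$\Gamma(\mathtt{Mod},\mathsf{Hom}_\infty)\ge 1/m!$.*
2. *$\Gamma(r,\mathsf{Hom}_\delta)\le 1/m!$.*
3. *Suppose that $r$ follows the majority between two blocs, and that every tie-free election with bias in $\mathsf{Hom}_\delta$ has an unsurprised class in its support. Then $r$ agrees with $\mathtt{Mod}$ at every decisive profile with a unique largest class.*

*Proof.* (1) Let $\sigma$ be the class that $\mathtt{Mod}$ selects. Its share is at least $1/m!$. In its own view no class is multiplied by a larger factor than $\sigma$, so $\sigma$ is selected there too.

(2) Suppose that $\Gamma(r,\mathsf{Hom}_\delta)\ge\eta>1/m!$. Choose $\theta<1$ with $\theta\ge1/(1+\delta)$ and $1/(\theta\, m!)<\eta$. For each class $\tau$, consider the bias under which every other class gives weight $\theta$ to $\tau$, and all remaining weights are $1$. These biases lie in $\mathsf{Hom}_\delta$.

Start at a generic profile with all $m!$ masses in $(\theta,1)$, and let $b$ be a candidate who does not win there. Repeatedly take a largest class $\tau$ among those whose top is not $b$, and multiply its mass by $\theta$. By induction, at the moment $\tau$ is taken, every class has at least $\theta$ times its mass. So $\tau$ has share less than $\eta$ and can be avoided, which means that the operation is a step. The first-place share of $b$ tends to $1$, yet $b$ never wins. This contradicts Assumption 2.

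(3) Let $y$ be the unique largest class of a decisive profile $\mu$. Let each class $\sigma$ give weight $1+\delta$ to $\sigma$ and $y$, and weight $1$ to all other classes. After a small perturbation we may assume that $\mu$ is generic.

By hypothesis we can take steps forever. If $\sigma\ne y$ is picked in $n_\sigma$ of the first $T$ steps, the resulting profile $\nu$ satisfies
$$\frac{\nu(\sigma)}{\nu(y)}=\frac{\mu(\sigma)}{\mu(y)}\,(1+\delta)^{-(T-n_\sigma)}.$$
The quantity $T-n_\sigma$ is nondecreasing, and it is bounded for at most one $\sigma$. Hence $\nu/\nu(y)$ converges to $\mathbf 1_y+s\mathbf 1_\sigma$ for some $\sigma$ and some $0\le s<1$. Near this limit $\operatorname{top}(y)$ wins, by Assumption 2 or by the two-bloc hypothesis. So $r(\mu)=\operatorname{top}(y)$. ∎

### 4.1 Monotone Estimation Error

In the last proof a voter could single out any other class. Under monotone estimation error she cannot: to overcount a class, she must overcount every closer class too. For a nearly tight bound in this setting we use one more property of the rule.

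**Assumption 3 (Two-bloc monotonicity).** For all $\sigma,\tau$ with different tops there is a threshold $t(\sigma,\tau)\in(0,\infty)$ with the following property. The candidate $\operatorname{top}(\tau)$ wins throughout a neighborhood of $\mathbf 1_\sigma+s\mathbf 1_\tau$ if $s>t(\sigma,\tau)$, and loses throughout a neighborhood if $0<s<t(\sigma,\tau)$.

These neighborhoods are taken among all profiles. Majority-consistent rules and $\mathtt{Mod}$ satisfy the assumption with threshold $1$. Scoring rules whose first score exceeds the second also satisfy it, because the lead of $\operatorname{top}(\tau)$ over each rival is a strictly increasing affine function of $s$.

**Theorem 2 (Impossibility under monotone estimation error).** *Let $r$ satisfy Assumptions 1–3.*

1. *If $m\ge4$, then $\Gamma(r,\mathsf{MEE}_\delta)\le 1/(m-2)!$ for every $\delta>0$.*
2. *If $m\ge3$, then $\Gamma(r,\mathsf{MEE}_\infty)\le 2/m!$.*

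**Discussion:** By Theorem 1, $\mathtt{Mod}$ is within a factor $m(m-1)$ of the first bound and a factor $2$ of the second. The proof uses the fact that the assumption of Dey et al. lets a voter weight equidistant classes differently. Section 4.2 removes this freedom.

*Brief sketch of the proof:* We arrange the classes in a tree, so that each class narrowly loses the two-bloc contest against its parent. Only the root has no parent, and its share is tiny. We then design a bias under which any class on the winning side falls behind its neighbors whenever some other class is picked. The rule can keep that side from vanishing only by protecting a single class forever. In that case the profile converges to that class and its parent, where the class loses.

**Lemma 2 (A tree of narrow defeats).** *Let $r$ satisfy Assumption 3. Let $S\subseteq\mathcal L$ carry a connected graph whose edges join classes with different tops, and designate one end of each edge as its head. Let $\eta>1/|S|$.*

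*There are a root $z\in S$, a neighbor $\pi(\sigma)$ of each $\sigma\ne z$, and a nonempty open set $O$ of profiles with support $S$, such that the following hold for all $\mu\in O$.*

1. *The share of $z$ is less than $\eta$.*
2. *Let $\sigma\neq z$ and $s\ge\mu(\pi(\sigma))/\mu(\sigma)$. Then $\operatorname{top}(\sigma)$ loses near $\mathbf 1_\sigma+s\mathbf 1_{\pi(\sigma)}$. If $\pi(\sigma)$ is the head of the edge, then $\operatorname{top}(\pi(\sigma))$ wins there.*

*Proof.* Take a spanning tree. Choose positive masses $\mu^*$ with $\mu^*(\tau)/\mu^*(\sigma)=t(\sigma,\tau)$ for every tree edge $\{\sigma,\tau\}$ with head $\tau$. Root the tree at a class $z$ of least mass, and let $\pi$ be the parent map.

Let $O$ consist of the profiles with support $S$ that satisfy (1) and
$$\frac{\mu(\pi(\sigma))}{\mu(\sigma)}>\frac{\mu^*(\pi(\sigma))}{\mu^*(\sigma)}\qquad\text{for all }\sigma\ne z.$$
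This set is open. It contains the profile $\sigma\mapsto\mu^*(\sigma)(1-\gamma)^{\operatorname{depth}(\sigma)}$ for small $\gamma>0$.

In (2), if $\pi(\sigma)$ is the head then $s>t(\sigma,\pi(\sigma))$. If $\sigma$ is the head then $1/s<t(\pi(\sigma),\sigma)$. Assumption 3 gives the conclusion in both cases. ∎

Below we define biases only on $S\times S$. To extend one to all classes, make the rows outside $S$ constant. For $\sigma\in S$ and $\tau\notin S$, put
$$w(\sigma,\tau)=\min\{w(\sigma,\tau'):\tau'\in S,\ d(\sigma,\tau')\le d(\sigma,\tau)\}.$$
This preserves monotonicity and $\delta$-boundedness.

*Proof of Theorem 2.* **Part (1).** Suppose that $\Gamma(r,\mathsf{MEE}_\delta)\ge\eta>1/(m-2)!$.

**The electorate.** Fix candidates $a,b$. For each ranking $u$ of the other $m-2$ candidates, put $abu$ in $S$ if $u$ is an even permutation, and put $bau$ in $S$ if $u$ is odd. Join two classes if their rankings $u$ differ by one adjacent swap.

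This graph is connected, has $(m-2)!$ vertices and has degree $m-3$. It is bipartite, and its two sides are the classes with top $a$ and the classes with top $b$. If $\ell$ denotes the graph distance, then
$$d(\sigma,\tau)=2\lceil \ell(\sigma,\tau)/2\rceil\qquad(\sigma,\tau\in S).\tag{1}$$

Apply Lemma 2, taking the head of each edge to be its end with top $b$. Choose $\mu\in O$ generic for the finitely many biases defined below, for both possible choices of the side $A$. Let $c=r(\mu)$. If $c\ne b$, let $A$ be the side with top $a$. If $c=b$, let $A$ be the side with top $b$. Let $B$ be the other side. In both cases, Assumption 2 and Lemma 2 give:

- **(F1)** $c$ loses at every profile on $S$ in which the share of $A$ is small enough.
- **(F2)** $c$ loses near $\mathbf 1_\sigma+s\mathbf 1_{\pi(\sigma)}$, for all $\sigma\in A\setminus\{z\}$ and $s\ge\mu(\pi(\sigma))/\mu(\sigma)$.

We will reach one of these situations by steps from $\mu$, which is a contradiction.

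**The biases.** Put $\theta=(1+\delta)^{-1/m^2}$. Our biases have the form $w=\theta^{x}$ with $0\le x\le m^2$, so they are $\delta$-bounded.

In the *first bias*, $x(\sigma,\sigma)=0$ for all $\sigma$, and $x(\sigma,\pi(\sigma))=0$ for $\sigma\in A\setminus\{z\}$. All other exponents are $1$. This bias is monotone, because $\pi(\sigma)$ is a nearest class to $\sigma$ in $S$.

In the *second bias*, for $\sigma\in B$ we put
$$x(\sigma,\tau)=\tfrac12 d(\sigma,\tau)+\mathbb I\{\tau\in A\}.$$
For $\sigma\in A\setminus\{z\}$ we put
$$x(\sigma,\tau)=\begin{cases}1/(4m)&\text{if }\ell(\sigma,\tau)=1\text{ and }\tau\ne\pi(\sigma),\\ \lfloor \ell(\sigma,\tau)/2\rfloor&\text{otherwise.}\end{cases}$$
If $z\in A$, its row is constant, and we will never pick $z$.

By equation (1), all distances in $S$ are even. The exponents at distance $2k\ge 2$ lie in $[k,k+1]$ for $\sigma\in B$, and in $[k-1,k]$ for $\sigma\in A\setminus\{z\}$. In both cases $x(\sigma,\sigma)=0$. So the second bias is monotone too.

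**Effect of the second bias.** Let $\tau\in A$ and let $y$ be a neighbor of $\tau$. Picking $\sigma$ multiplies the mass ratio $\nu(\tau)/\nu(y)$ by $\theta^{x(\sigma,\tau)-x(\sigma,y)}$. Call this exponent the *gain* of $y$ on $\tau$. There are three cases.

- **(G1)** $\sigma\in B$. Then $\ell(\sigma,\tau)=2k-1$ for some $k$, so $x(\sigma,\tau)=k+1$ and $x(\sigma,y)\le k$. Every neighbor gains at least $1$.
- **(G2)** $\sigma\in A\setminus\{z,\tau\}$. Then $\ell(\sigma,\tau)=2k\ge2$ and $x(\sigma,\tau)=k$. Neighbors with $\ell(\sigma,y)=2k+1$ gain $0$. Neighbors with $\ell(\sigma,y)=2k-1$ gain at least $1/2$, and there is at least one of them.
- **(G3)** $\sigma=\tau\neq z$. Then $\pi(\tau)$ gains $0$, and the gains of the other neighbors add up to at least $-1/4$.

Suppose that $\tau\in A$ is picked in at most half of the first $T$ steps with the second bias. Its neighbors then gain at least $T/4-T/8=T/8$ in total, so one of them gains at least $T/(8m)$. Consequently
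$$\text{share of }\tau\ \le\ K_\tau\,\theta^{T/(8m)},\tag{2}$$
where $K_\tau$ is the largest ratio $\nu(\tau)/\nu(y)$, over neighbors $y$, before the first of these steps.

Moreover, under either bias, no step decreases the ratio $\nu(\pi(\tau))/\nu(\tau)$ for any $\tau\in A\setminus\{z\}$.

**Stage 1: removing the root.** Skip this stage if $z\in B$. Otherwise let $K=\max_{y\in S}\mu(z)/\mu(y)$, and choose $T_0$ with $K\theta^{T_0/(8m)}<\eta$.

Take steps with the first bias, avoiding $z$. In each of them $z$ receives the smallest weight. So neither its share nor its ratio to any other class increases, and we can keep avoiding it. If we continued forever, some class would be picked infinitely often, and the share of $z$ would tend to $0$. Stop when this share is below $\eta(1+\delta)^{-T_0}$. At that point $K_z\le K$.

**Stage 2.** From now on use the second bias, and let $T$ count these steps. If $z\in A$, keep avoiding it. This is possible for $T\le T_0$ because a step multiplies a share by at most $1+\delta$. It is possible for $T\ge T_0$ by (2).

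By (2), there is also a time $T_1$ with the following property. At every time $T\ge T_1$, the classes of $A$ that have been picked at most $T/2$ times have total share less than $\eta$. From $T_1$ on, avoid all these classes. There are two cases.

*Case 1: classes of $B$ are picked infinitely often.* By (G1), $\nu(\pi(\tau))/\nu(\tau)\to\infty$ for every $\tau\in A\setminus\{z\}$. If $z\in A$, its share tends to $0$ by (2). So the share of $A$ tends to $0$, contradicting (F1).

*Case 2: from some time $T_2\ge T_1$ on, only classes of $A$ are picked.* The first class $\sigma$ picked after $T_2$ accounts for more than half of all earlier picks. It still does after this step, so no other class of $A$ can be picked next. By induction, $\sigma$ is picked forever.

The exponent $x(\sigma,\cdot)$ vanishes exactly on $\{\sigma,\pi(\sigma)\}$. Hence $\nu/\nu(\sigma)$ converges to $\mathbf 1_\sigma+s\mathbf 1_{\pi(\sigma)}$ for some $s\ge\mu(\pi(\sigma))/\mu(\sigma)$. This contradicts (F2), and part (1) follows.

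**Part (2).** Let $S$ be the set of all even permutations. Join two of them if they are at distance $2$ and have different tops. Let $s_j$ swap positions $j$ and $j+1$. For $j\ge2$, applying $s_1$ and then $s_j$ moves along an edge. These products generate the alternating group, since $s_is_j=(s_1s_i)^{-1}(s_1s_j)$. So the graph is connected. Apply Lemma 2 with arbitrary heads and any $\eta>2/m!$.

For a candidate $c$ and an integer $K\ge2$, define a bias as follows. A class $\sigma\neq z$ with top $c$ gives weight $K$ to $\sigma$ and $\pi(\sigma)$. Every other class gives weight $K$ to itself. All remaining weights are $1$. These countably many biases lie in $\mathsf{MEE}_\infty$.

Take a generic $\mu\in O$, set $c=r(\mu)$, and let $K\to\infty$. If $\operatorname{top}(\sigma)\ne c$, the normalized view of $\sigma$ tends to $\mathbf 1_\sigma$, near which $c$ loses by Assumption 2. If $\operatorname{top}(\sigma)=c$ and $\sigma\ne z$, it tends to a two-bloc profile near which $c$ loses by Lemma 2. So for large $K$ only $z$ can be unsurprised, and its share is less than $\eta$. ∎

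### 4.2 One Bias for All Voters

We now require the bias to depend on distance alone. The same function is used by all voters, so we cannot tailor it to the two sides. We also drop Assumption 3.

**Theorem 3 (Impossibility under distance-only bias).** *There are absolute constants $\kappa>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $\delta>0$ there are two biases $w_1,w_2\in\mathsf{Dist}_\delta$ such that every rule satisfying Assumptions 1 and 2 has*
$$\Gamma(r,\{w_1,w_2\})\le (m!)^{-\kappa}.$$

*Brief sketch of the proof:* The supporters of $a$ form factions, subfactions, and so on, at about $\log m$ scales. At the center of each faction sits a tiny class of supporters of $b$. It is closer to the subfactions than they are to one another. The first bias shows that a side with a tiny share must lose. Under the second bias, some center becomes dominant before any class supporting $a$ has grown by more than a constant factor.

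In a rooted tree, we say that $u$ is *below* $v$ if $u=v$ or $u$ is a descendant of $v$.

**Lemma 3 (Nested factions).** *For large $m$ there are a complete $k$-ary tree of depth $h\le\ln m$ with $k^h=e^{\Omega(m\log m)}$ leaves, radii $\rho_1>\dots>\rho_h>0$, and distinct rankings $\sigma_v$ indexed by the nodes, with the following properties. Leaves have top $a$, internal nodes have top $b$, and for every node $v$ of depth $j-1<h$:*

- **(H1)** *if $u$ is below $v$, then $d(\sigma_u,\sigma_v)\le\rho_j$;*
- **(H2)** *if $u$ and $u'$ are below different children of $v$, then $d(\sigma_u,\sigma_{u'})>\rho_j$.*

*Proof.* Let $q=32^h$ be the largest power of $32$ that is at most $m-2$, and put $N=q/8$.

**Switches.** For $j=1,\dots,h$, cut the positions $3,\dots,q+2$ into consecutive blocks of length $L_j=32^{h-j+1}$. A *switch of level $j$* exchanges positions $i$ and $i+L_j/2$ of one block, where $1\le i\le L_j/8$. Each level has $N$ switches, and they are pairwise disjoint.

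Suppose that $t$ switches are applied in a block of length $L$. Each of the $2t$ moved candidates passes $L/2-t$ unmoved ones, and $t^2$ pairs of moved candidates are reversed. The ranking therefore moves by $2t(L/2-t)+t^2=t(L-t)$, where $t\le L/8$. Summing over blocks, any $t$ switches of level $j$ move a ranking by a distance between $\frac78tL_j$ and $tL_j$.

**A code.** There are $k=\lfloor e^{N/2500}\rfloor$ words in $\{0,1\}^N$ that have weight at most $N/4$ and pairwise Hamming distance at least $N/3$. To see this, let all bits be independent and equal to $1$ with probability $0.23$. Two words then differ in each position with probability $0.3542$. By Hoeffding's inequality, each of the $k(k+1)/2$ requirements fails with probability at most $e^{-2(0.02)^2N}\le k^{-2}$. A union bound finishes the argument, since $k\ge2$ for large $m$.

**The tree.** The nodes of depth $i$ are the sequences $(x_1,\dots,x_i)$ of codewords. Fix a ranking with $a,b$ in its first two positions. To obtain $\sigma_v$ from it, apply the level-1 switches selected by $x_1$, then the level-2 switches selected by $x_2$, and so on. Order the first two candidates as $ab$ at leaves and as $ba$ at internal nodes. Since $N=\Omega(m)$ and $h=\Omega(\log m)$, the number of leaves is as claimed.

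Put $D_j=NL_j$ and $\rho_j=0.26D_j$. Level $j$ moves a ranking by at most $D_j/4$. All later levels, together with the exchange of $a$ and $b$, move it by at most $D_j/124+1\le D_j/100$. This proves (H1).

Two children of $v$ differ by at least $N/3$ switches of level $j$. So in (H2) the distance is at least $\frac7{24}D_j-\frac2{100}D_j>\rho_j$.

Finally, the rankings are distinct. For nodes neither of which is below the other, this follows from (H2). If $u$ is strictly below $v$, take a child $u'$ of $v$ such that $u$ is not below $u'$. Then $d(\sigma_v,\sigma_{u'})\le\rho_j<d(\sigma_u,\sigma_{u'})$, so $\sigma_u\ne\sigma_v$. ∎

*Proof of Theorem 3.* Identify the nodes of Lemma 3 with their classes, and let $\Lambda=k^h$ be the number of leaves. Put $\rho_{h+1}=0$ and
$$C=m^3,\qquad \alpha=\tfrac12\min\{1,\ln(1+\delta)\},\qquad \alpha_j=\alpha\, C^{\,j-h-1}\quad(1\le j\le h+1).$$
Define $w_i(\sigma,\tau)=g_i(d(\sigma,\tau))$, where
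$$g_1(t)=1+\delta\,\mathbb I\{t=0\},\qquad g_2(t)=\exp\Big(\sum_{j=1}^{h+1}\alpha_j\,\mathbb I\{t\le\rho_j\}\Big).$$
Both biases lie in $\mathsf{Dist}_\delta$, because $\sum_j\alpha_j\le2\alpha$.

Let $\eta=9C^{h+1}/\Lambda$. Since $C^{h+1}=e^{O(\log^2m)}$, we have $\eta\le(m!)^{-\kappa}$ for an absolute $\kappa>0$ and all large $m$. Suppose that $\Gamma(r,\{w_1,w_2\})\ge\eta$. All profiles below have the tree as their support.

**Claim.** *If one of $a,b$ has first-place share less than $\eta$ at a generic profile, then the other one wins there.*

To prove it, take steps with $w_1$, avoiding the smaller side. The mass of that side stays fixed while the total mass increases, so we can keep avoiding it. Some class is picked infinitely often, so the total mass tends to infinity. Assumption 2 now gives the claim.

**The steps.** Choose a generic $\mu$ in which every leaf has mass in $(1,1.1)$ and every internal node has mass in $(1/\Lambda,2/\Lambda)$. There are fewer than $\Lambda$ internal nodes, so their share is below $2/\Lambda<\eta$. By the claim, $a$ wins.

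Take steps with $w_2$, without normalizing the masses. If some internal node is unsurprised, pick it. Otherwise pick, among the unsurprised leaves, one that has been picked least often.

After $T$ steps, let $n(v)$ be the number of picks of $v$, and let $\bar n(v)$ be the number of picks of nodes below $v$. Call $\ln(\nu(v)/\mu(v))$ the *growth* of $v$, where $\nu$ is the current profile. Let $X$ be the largest growth of a leaf and $Y$ the largest growth of an internal node. By (H1), every internal node $v$ of depth $i$ satisfies
$$\alpha_{i+1}\,\bar n(v)\le Y\qquad\text{and}\qquad \alpha\, n(v)\le Y.\tag{3}$$
In particular $\alpha_1T\le Y$, so $Y\to\infty$. Also, $Y$ is nondecreasing and increases by at most $1$ in each step.

**The leaves stay small.** We show by induction on $T$ that $X\le2$ as long as $Y\le m^2+1$.

Assume that $X\le2$ held before each of the first $T$ steps. At those times every leaf had share at most $1.1e^2/\Lambda<9/\Lambda$. Whenever a leaf was picked, the unsurprised classes were all leaves and had share at least $\eta$. So there were at least $C^{h+1}$ of them. By our choice among them, every leaf $y$ satisfies
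$$n(y)\le 1+T/C^{h+1}.$$

Let $v_0,\dots,v_{h-1}$ be the proper ancestors of a leaf $y$, indexed by depth. We split the growth of $y$ according to the node picked.

- *Picks of $y$.* These contribute at most $2\alpha\,n(y)\le 1+2\alpha_1T/C\le1+2Y/C$.
- *Picks of an ancestor $v_i$.* Each contributes at most $\alpha_1+\dots+\alpha_h\le2\alpha/C$. By (3), the $h$ ancestors together contribute at most $2hY/C$.
- *Picks of any other node $u$.* By (H2), such a pick contributes the term $\alpha_j$ only if $j\le h-1$ and $u$ is below $v_j$. By (3), the total is at most $\sum_{j=1}^{h-1}\alpha_j\bar n(v_j)\le(h-1)Y/C$.

Thus $X\le1+(3h+1)Y/m^3$. For large $m$, this is at most $2$ whenever $Y\le m^2+1$. This completes the induction.

**The contradiction.** Stop at the first time that $Y\ge m^2$. Then $X\le2$, so the leaves have total mass less than $9\Lambda$. Some internal node has mass at least $e^{m^2}/\Lambda$. The first-place share of $a$ is therefore at most $9\Lambda^2e^{-m^2}$. This is less than $\eta$ for large $m$, because $\Lambda\le m!$. By the claim, $b$ wins. But steps preserve the winner $a$, a contradiction. ∎

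**Corollaries.**

1. Fix any $\delta>0$ and any of the three families of biases. The best guarantee among rules satisfying Assumptions 1 and 2 is $e^{-\Theta(m\log m)}$, with constants independent of $\delta$. With perfect estimates, in contrast, nobody is surprised in a tie-free election.

2. For $m\ge4$, no rule satisfying Assumptions 1–3 is least surprising for all classes in all elections. Theorem 2 gives an election in which the share it protects is at most $1/(m-2)!$, up to an arbitrarily small excess. In that election, plurality with a sufficiently large weight on one supported candidate surprises nobody, and this rule also satisfies the three assumptions.

3. The bad elections are stable. They are tie-free, so the set of surprised classes does not change under small perturbations of the bias and of the positive masses. In particular, the bounds remain valid if biases are required to decrease strictly with distance.

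## 5 Discussion

With two candidates, majority rule protects at least half of the electorate from surprise. The modal ranking rule extends this guarantee to $1/m!$ for $m$ candidates. Under our assumptions, no deterministic rule avoids factorial decay. Making the voters' estimates more accurate confines surprise to closer elections, but it does not lift this bound while any error remains.

Public randomness offers a way out. Announce independent standard exponential variables $E_\sigma$ in advance, and elect the top of the class that maximizes $\mu(\sigma)/E_\sigma$. This is the standard exponential-clock form of random dictatorship. If $\mu$ is normalized, the selected class leads by a factor of more than $1+\delta$ with probability
$$\sum_\sigma\frac{\mu(\sigma)}{\mu(\sigma)+(1+\delta)(1-\mu(\sigma))}\ \ge\ \frac1{1+\delta}.$$
In that event no $\delta$-bounded bias surprises anyone. This requires the profile to be fixed independently of the draw.

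Several questions remain open. We do not know the exact optimum between $1/m!$ and $1/(m-2)!$ in Theorem 2. The constant $\kappa$ from our construction is very small, so Theorem 3 is only an asymptotic statement, and we do not know whether its exponent can be raised to $1-o(1)$. Finally, our results do not say how often the bad elections arise under natural distributions of preferences.
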